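\documentclass[conference,12pt,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ra}{\mathsf{a}}
\newcommand{\rb}{\mathsf{b}}
\newcommand{\rc}{\mathsf{c}}

\begin{document}
\title{Gross Substitutes Characterize Rapid Mixing of Glauber Dynamics at All Noise Levels in Data Placement and Submodular Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the families of monotone submodular valuations for which Glauber dynamics allocate $n$ caches among resources efficiently at every noise parameter $\beta$. Placement costs are arbitrary and may be infinite, and a single cache is worth at most $u$. If the valuations are gross substitutes, the relaxation time is at most $ne^{\beta u}$, which is tight within a factor of two. If, in addition, caches may stay empty at no cost and each can store only a bounded number of resource types, the mixing time is $O(n\ln n)$ for every fixed $\beta u$. Conversely, copies of any one submodular valuation that is not gross substitutes yield instances that mix exponentially slowly for all large $\beta$. On these instances, for every $\beta$, the dynamics started from a certain allocation remain $\Omega(n)$ above the optimum in expectation for exponentially long. Thus, a family of submodular valuations guarantees rapid mixing at all noise levels exactly when it guarantees market-clearing prices. In data placement, the positive results cover hierarchical networks, and the negative ones already occur on a line.
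\end{abstract}
\begin{keywords}
Data placement; Glauber dynamics; gross substitutes; Walrasian equilibrium; mixing time; log-Sobolev inequalities.
\end{keywords}

\section{Introduction}

In the data placement problem, $n$ agents decide which of $k$ resources to keep in their caches, so that the total cost of storing and fetching them is small. Etesami \cite{etesami} proposed two decentralized procedures for non-metric access costs. In the first, agents repeatedly play noisy best responses, known as Glauber dynamics. In the second, resources bid for caches in an auction. The mixing bound of $O(n\ln n)$ in \cite{etesami} is stated for $\beta\le k/(6nu)$, where $u$ bounds the cost of a player. However, the stationary distribution is guaranteed to be nearly optimal only when $\beta u$ is large. This leaves open the question on which the use of the dynamics depends: \emph{when can $\beta$ be made large without losing fast convergence?}

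We show that the answer comes from the auction. Regard each resource as a bidder whose value for a set of caches is the access cost that the set saves. Such valuations are monotone and submodular. Fix any family of monotone submodular valuations with singleton values at most $u$, and consider all instances built from it, with arbitrary and possibly infinite placement costs. There are two possibilities.
\begin{itemize}
\item \emph{Every valuation in the family is gross substitutes.} Then the relaxation time is at most $ne^{\beta u}$ for every $\beta$, and a suitable $\beta$ brings the cost within $2\epsilon nu$ of the optimum in $n^2(k+1)^{O(1/\epsilon)}$ steps (Theorem \ref{thm:gap}). If caches may stay empty at no cost, the mixing time is $O(n\ln n)$, with a constant that depends only on $\beta u$ and on the number of resources available to one agent (Theorem \ref{thm:entropy}).
\item \emph{Some valuation is not.} Then there are instances without market-clearing prices and instances that mix exponentially slowly for all large $\beta$. Moreover, optimizing within a small linear additive error is NP-hard (Theorem \ref{thm:converse}).
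\end{itemize}
The positive results allow every agent to interact with every other agent. The main new analytic step is an entropy dissipation identity (Lemma \ref{lem:small}) in which all interactions enter through one symmetric quadratic form.

\subsection{Related Work}

Metric data placement has constant-factor centralized approximations \cite{baev,swamy}, including a recent $(1+2e)$-approximation \cite{etesami26}. For hierarchical networks, Korupolu, Plaxton, and Rajaraman \cite{kpr} gave an exact centralized algorithm and a distributed constant-factor one. Gross substitutes were introduced by Kelso and Crawford \cite{kc} to make an ascending auction clear. Gul and Stacchetti \cite{gs} proved that they form a maximal class with guaranteed Walrasian equilibria. Our characterization is a counterpart of their theorem for learning dynamics.

Earlier mixing bounds for facility location objectives require high temperature \cite{rk}. At low temperature, the classical positive results concern matchings \cite{sh,js}, and Kleer \cite{kleer} analyzed a variant of the dynamics in extension-parallel congestion games.

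The closest work is on matroid intersection. Common bases of two matroids can now be counted approximately \cite{openai,cl}. In particular, Chen and Liu \cite{cl} prove a Poincar\'e inequality for the pointwise product of two measures on the Boolean cube that satisfy a curvature condition. Our variance bound uses the same Bochner-type mechanism, which goes back to \cite{bcdp}. We adapt it to agents with many actions and obtain a nearly sharp constant, but the method of Section \ref{sec:gap} is not ours. A spectral gap alone gives only a quadratic mixing time here. Miao and Yin \cite{my} sample matchings in near-linear time through a general criterion whose mixing bound has two logarithmic factors.

To obtain a single logarithm, we differentiate a functional due to Wu \cite{wu}, instead of the entropy production used in \cite{cdp}. We combine the result with two known tools, entropic independence \cite{ajkpv} and the localization behind the field dynamics \cite{cfyz,ce}. To our knowledge, the resulting entropy inequality for gross substitutes, the converse, and the characterization are new.

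\subsection{Notations}

We write $[n]=\{1,\ldots,n\}$, $S+i=S\cup\{i\}$, and $S-i=S\setminus\{i\}$. For a distribution $\mu$ and a function $h>0$, let $\Ent_\mu(h)=\E_\mu[h\ln h]-\E_\mu h\ln\E_\mu h$. Let
\[
\Psi(s,t)=s\ln(s/t)-s+t\ge 0,
\]
so that $\KL(q\|p)=\sum_o\Psi(q_o,p_o)$ for distributions $q$ and $p$. For a reversible chain $P$ with stationary distribution $\pi$, let $\mathcal E(h,h')=\E_\pi[h\,(I-P)h']$. The relaxation time $t_{\rm rel}$ is the inverse spectral gap. The mixing time $t_{\rm mix}(\epsilon)$ is the first time at which the total variation distance to $\pi$ is below $\epsilon$ from every initial state. We take $\epsilon\le 1/2$ throughout.

\section{Problem Formulation and Preliminary Results}

Each agent $i\in[n]$ has a unit cache; larger caches can be split as in \cite[Lemma 1]{etesami}. Its action $x_i$ is a resource in $[k]$, or $0$ if the cache is empty. Action $o$ has placement cost $f_i^o\in[0,\infty]$ and is \emph{allowed} if this cost is finite. Every agent has an allowed action, and allocations use only allowed actions. Let $X^\ell=\{i:x_i=\ell\}$, and let $N_\ell$ be the set of agents for which $\ell$ is allowed.

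Agent $j$ has demand $w_j^\ell\ge0$ for resource $\ell$. It can fetch $\ell$ from cache $i$ at an arbitrary cost $c_{ij}\ge0$, or from an origin server at a finite cost $D_j^\ell\ge 0$. Some such convention is needed when no cache holds $\ell$. With $d(j,S)=\min_{i\in S}c_{ij}$, storing $\ell$ at $S\subseteq N_\ell$ saves
\begin{equation}\label{eq:savings}
v_\ell(S)=\sum_j w_j^\ell\big(D_j^\ell-d(j,S)\big)^+ .
\end{equation}
Up to an additive constant, the total cost is
\[
\Phi(x)=\sum_i f_i^{x_i}-\sum_{\ell\in[k]}v_\ell(X^\ell),
\]
and we denote its minimum by $\Phi^*$.

More generally, we let $v_\ell$ be any \emph{valuation} on $N_\ell$. In this paper, that always means a monotone submodular function that vanishes on $\emptyset$. We put $v_0=0$. An instance is \emph{built from} a family $\mathcal V$ if each $v_\ell$, $\ell\in[k]$, is a relabeled restriction of a member of $\mathcal V$. Let $u>0$ bound all the values $v_\ell(\{i\})$, and let $\Delta\ge1$ bound the number of resources allowed for one agent. One can always take $\Delta=k$.

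An agent with only one allowed action is \emph{frozen}. An instance has \emph{free disposal} if $f_i^0=0$ for every agent that is not frozen. The integer program of \cite{etesami} has free disposal, whereas the game studied there has $f_i^0=\infty$.

Fix $\beta>0$ and set
\[
\kappa=e^{\beta u},\qquad \pi(x)\propto e^{-\beta\Phi(x)} .
\]
The Glauber dynamics $(Z_t)$ pick a uniformly random agent $i$ and redraw its action from $\pi(\cdot\mid x_{-i})$. This is the noisy best response of \cite{etesami}, because $\Phi$ is an exact potential of that game. The transition operator is $P=\frac1n\sum_iP_i$, where $P_i$ is conditional expectation given $x_{-i}$. In particular, $P$ is positive semidefinite.

A valuation is \emph{gross substitutes} if raising the prices of some items never forces the bidder to drop a demanded item whose price is unchanged. We use an equivalent local condition. For distinct $i,j\notin S$, let
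\[
M_{ij}(S)=v(S+i)+v(S+j)-v(S)-v(S+i+j)\ge0 .
\]
By \cite{rgp}, a valuation is gross substitutes if and only if
\begin{equation}\label{eq:triple}
M_{ij}(S)\ge\min\{M_{il}(S),M_{jl}(S)\}\quad\text{for all $S$ and all distinct } i,j,l\notin S .
\end{equation}
A \emph{Walrasian equilibrium} is an allocation together with prices $p\in\mathbb R^n$ such that, for each $\ell\in\{0,\ldots,k\}$, the set $X^\ell$ maximizes $v_\ell(T)-\sum_{i\in T}(f_i^\ell+p_i)$ over $T\subseteq N_\ell$. One exists whenever all valuations are gross substitutes \cite{kc}, \cite[Ch.~11]{murota}.

The following lemma is a form of the known link between \eqref{eq:triple}, tree metrics, and matrix signatures \cite{bh}. It is the only property of gross substitutes that our mixing proofs use.

\begin{lemma}\label{lem:psd}
Let $v$ be gross substitutes with singleton values at most $u$, and let $S$ be a set. The following matrices are positive semidefinite.
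\begin{itemize}
\item[(i)] The matrix indexed by the elements outside $S$, with diagonal entries $1$ and off-diagonal entries $1-e^{-\beta M_{ij}(S)}$.
\item[(ii)] The matrix indexed by $S$, with diagonal entries $1-e^{-\beta(u-m_i)}$, where $m_i=v(S)-v(S-i)$, and off-diagonal entries $1-e^{-\beta M_{ij}(S-i-j)}$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that a symmetric nonnegative array satisfies $M_{ij}\ge\min\{M_{il},M_{jl}\}$ for distinct indices, and $M_{ii}\ge M_{ij}$. For each $t\ge0$, the relation $M_{ij}>t$ is then an equivalence relation on $\{i:M_{ii}>t\}$. Its indicator matrix consists of all-ones diagonal blocks. Hence, the matrix
\[
1-e^{-\beta M_{ij}}=\int_0^\infty\beta e^{-\beta t}\,\mathbf 1[M_{ij}>t]\,dt
\]
is positive semidefinite. Taking $M_{ii}=\infty$ proves (i).

For (ii), take $M_{ii}=u-m_i$. This is nonnegative and dominates its row, since $m_i+M_{ij}(S-i-j)=v(S-j)-v(S-i-j)\le u$. For distinct $i,j,l\in S$ and $R=S-i-j-l$, the quantity $M_{ij}(R+l)-M_{ij}(R)$ is, up to sign, a third difference of $v$, and so it is symmetric in $i,j,l$. The required inequality for this triple therefore follows from \eqref{eq:triple} at $R$.
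\end{proof}

Next, we identify the networks that produce gross substitutes. Call a resource $\ell$ \emph{hierarchical} for a set $J$ of clients if any two of the balls $\{i\in N_\ell:c_{ij}\le r\}$, with $j\in J$ and $r\ge0$, are nested or disjoint. This covers ultrametric networks. It also covers non-metric networks in which each client pays its own increasing costs for climbing a hierarchy of caches. Different resources may have different hierarchies.

\begin{proposition}\label{prop:network}
The valuation \eqref{eq:savings} is gross substitutes for all origin costs and all demands supported on $J$ if and only if $\ell$ is hierarchical for $J$.
\end{proposition}
\begin{proof}
Integrating over the radius gives $v_\ell(S)=\sum_B\omega_B\mathbf 1[S\cap B\ne\emptyset]$, where $B$ ranges over the balls and $\omega_B\ge0$. Thus, $M_{ij}(S)$ is the weight of the balls that contain $i$ and $j$ and miss $S$. In the hierarchical case, the balls that contain $l$ and miss $S$ form a chain. Those that also contain $i$, and those that also contain $j$, form two nested subfamilies. Every ball in the smaller subfamily contains both $i$ and $j$, which proves \eqref{eq:triple}.

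Conversely, suppose that balls $B$ and $B'$, centered at $j$ and $j'$, cross. Choose $\ra\in B\setminus B'$, $\rb\in B'\setminus B$, and $\rc\in B\cap B'$. Give unit demand to $j$ and $j'$ only, with an origin cost $D$ above all access costs. Client $j$ contributes $D-\max\{c_{sj},c_{tj}\}$ to $M_{st}(\emptyset)$. Its contributions to $M_{\ra\rb}$ and $M_{\rb\rc}$ are equal, and its contribution to $M_{\ra\rc}$ is larger. The same holds for $j'$ with $\ra$ and $\rb$ exchanged. Hence, $M_{\ra\rb}<\min\{M_{\ra\rc},M_{\rb\rc}\}$.
\end{proof}

\section{Glauber Dynamics at an Arbitrary Noise Level}\label{sec:gap}

We begin with a bound that makes no assumption on the placement costs. It therefore applies to the game of \cite{etesami} as it stands.

\begin{theorem}\label{thm:gap}
Suppose that all valuations are gross substitutes. For every $\beta>0$ and every function $h$,
\begin{equation}\label{eq:gap}
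\Var_\pi(h)\le\kappa\sum_i\E_\pi(h-P_ih)^2 .
\end{equation}
Consequently,
\[
t_{\rm rel}\le ne^{\beta u},\qquad t_{\rm mix}(\epsilon)=O\Big(ne^{\beta u}\big(n\beta u+\ln\tfrac n\epsilon\big)\Big).
\]
For $\beta=\ln(\Delta+1)/(\epsilon u)$ and any initial allocation, $\Phi(Z_t)\le\Phi^*+2\epsilon nu$ holds with probability at least $1-2^{1-n}$ at each time $t$ after $O\big(n^2\epsilon^{-1}(\Delta+1)^{1/\epsilon}\ln(\Delta+1)\big)$ steps.
\end{theorem}
\begin{proof}
Let $\nu$ be the product distribution with $\nu_i(o)\propto e^{-\beta f_i^o}$. Write $\pi=g\nu$, where $g(x)$ is a constant multiple of $\exp(\beta\sum_\ell v_\ell(X^\ell))$. Let $g_i$ and $g_{ij}$ be the same expression with cache $i$, or caches $i$ and $j$, emptied. They are defined even when emptying is not allowed, and they do not depend on the emptied coordinates. Put
\[
r_i=g_i/g\le1,\qquad Q_ih=h-\E_{\nu_i}h,\qquad Th=\sum_ir_iQ_ih .
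\]
Since $g_i$ does not depend on $x_i$, we have $\E_\pi[h'\,Th]=\sum_i\E_\nu[g_i\,Q_ih\,Q_ih']$. Thus, $T$ is self-adjoint and positive semidefinite in $L^2(\pi)$, and its kernel consists of the constants.

Let $y_i=r_iQ_ih$ and, for $i\ne j$, let $K_{ij}=g\,g_{ij}/(g_ig_j)$. The operators $Q_i$ and $Q_j$ are commuting orthogonal projections in $L^2(\nu)$, and both commute with multiplication by $g_{ij}$. Therefore,
\[
\E_\pi[K_{ij}y_iy_j]=\E_\nu[g_{ij}\,Q_ih\,Q_jh]=\E_\nu[g_{ij}(Q_iQ_jh)^2]\ge0 .
\]
Subtracting these terms from $\E_\pi(Th)^2=\E_\pi(\sum_iy_i)^2$ gives
\begin{equation}\label{eq:bochner}
\E_\pi(Th)^2\ge\E_\pi\Big[\sum_iy_i^2+\sum_{i\ne j}(1-K_{ij})y_iy_j\Big].
\end{equation}
If $x_i\ne x_j$, then $K_{ij}=1$. Within $S=X^\ell$, we have $K_{ij}=e^{-\beta M_{ij}(S-i-j)}$ and $r_i=e^{-\beta m_i}$, computed for $v_\ell$. By Lemma \ref{lem:psd}(ii), the expression in brackets in \eqref{eq:bochner} is at least $\sum_ie^{-\beta(u-m_i)}y_i^2=\kappa^{-1}\sum_ir_i(Q_ih)^2$. Hence,
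\[
\E_\pi(Th)^2\ge\kappa^{-1}\E_\pi[h\,Th].
\]
Every nonzero eigenvalue of $T$ is thus at least $1/\kappa$, so $\Var_\pi(h)\le\kappa\sum_i\E_\nu[g_i(Q_ih)^2]$. A mean minimizes squared error and $g_i\le g$, so
\[
\E_\nu[g_i(Q_ih)^2]\le\E_\nu[g_i(h-P_ih)^2]\le\E_\pi(h-P_ih)^2 .
\]
This proves \eqref{eq:gap}, whose right side equals $n\kappa\,\mathcal E(h,h)$. The mixing bound follows from Lemma \ref{lem:warm} in the appendix, with $R=\kappa^{2n}$.

Finally, there are at most $(\Delta+1)^n$ allocations, and therefore
\begin{equation}\label{eq:tail}
\pi(\Phi>\Phi^*+s)\le(\Delta+1)^ne^{-\beta s}.
\end{equation}
For the stated $\beta$ and $s=2\epsilon nu$, this is at most $2^{-n}$. It remains to run the chain for $t_{\rm mix}(2^{-n})$ steps.
\end{proof}

\begin{remark}
The bound on $t_{\rm rel}$ is tight within a factor of two for every $\beta$. Split the agents into pairs, take $k=2$ with zero placement costs, and forbid empty caches. Let each resource gain $u$ from every pair in which it is stored. Encode the actions of one pair by $s_1,s_2\in\{\pm1\}$. Then $P_1s_1=-\frac{\kappa-1}{\kappa+1}s_2$, and symmetrically. Hence, $s_1-s_2$ is an eigenfunction of $I-P$ with eigenvalue $\frac{2}{n(\kappa+1)}$.
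\end{remark}

\section{Optimal Mixing Time under Free Disposal}

We now recover the order $n\ln n$ of \cite{etesami} at every fixed noise level. This order is needed even for independent agents. Throughout this section, the valuations are gross substitutes and the instance has free disposal.

Identify an allocation with the set $X$ of pairs $e=(i,\ell)$ such that $i$ is not frozen and $x_i=\ell\ne0$. Every subset of such a set is again an allocation. Call $e\notin X$ \emph{addable} if $X+e$ is an allocation. Let $\lambda_e(X)=\pi(X+e)/\pi(X)$ for addable $e$, and $\lambda_e(X)=0$ otherwise. Note that $\lambda_e\le\kappa$. For $h>0$, define
\begin{align*}
\mathcal B(h,h')&=\E_\pi\sum_e\lambda_e(X)\big(h(X+e)-h(X)\big)\big(h'(X+e)-h'(X)\big),\\
\mathcal D_\pi(h)&=\E_\pi\sum_e\lambda_e(X)\Psi\big(h(X+e),h(X)\big)=\E_\pi\sum_{e\in X}\Psi\big(h(X),h(X-e)\big).
\end{align*}
The form $\mathcal B$ is the Dirichlet form of the reversible process that adds $e$ at rate $\lambda_e$ and deletes each pair at rate one. Since $\Psi(s,t)+\Psi(t,s)=(s-t)\ln(s/t)$, we have $\mathcal D_\pi(h)\le\mathcal B(h,\ln h)$.

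Differentiating $\mathcal B(h,\ln h)$ along this process pairs differences of $h$ with differences of $\ln h$, and positive semidefiniteness gives no sign for such a pairing. Differentiating $\mathcal D_\pi$ avoids the difficulty.

\begin{lemma}\label{lem:small}
If $\sum_\ell\lambda_{(i,\ell)}(X)\le1/4$ for all $i$ and $X$, then $\Ent_\pi(h)\le2\,\mathcal D_\pi(h)$ for all $h>0$.
\end{lemma}
\begin{proof}
Let $h=h_t$ evolve under the semigroup of the process above, so that $\frac d{dt}\Ent_\pi(h)=-\mathcal B(h,\ln h)$. For addable $e$, put $\rho_e(X)=h(X+e)/h(X)$. The gradient of $\mathcal D_\pi$ in $L^2(\pi)$ is
\[
V(X)=\sum_{e'\in X}\ln\rho_{e'}(X-e')+\sum_{e'}\lambda_{e'}(X)\big(1-\rho_{e'}(X)\big).
\]
Hence,
\begin{equation}\label{eq:derivative}
-\frac d{dt}\mathcal D_\pi(h)=\mathcal B(h,V)=\E_\pi\Big[h\sum_e\lambda_e(\rho_e-1)\big(V(X+e)-V(X)\big)\Big].
\end{equation}
For addable $e$ and $e'$, define the symmetric quantities
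\[
K_{ee'}=\frac{\lambda_{e'}(X+e)}{\lambda_{e'}(X)},\qquad \sigma_{ee'}=\frac{\rho_{e'}(X+e)}{\rho_{e'}(X)},
\]
with $\sigma_{ee'}=1$ when $K_{ee'}=0$. In particular, $K_{ee}=0$. Then
\begin{align*}
V(X+e)-V(X)={}&\ln\rho_e+\sum_{e'\in X}\ln\sigma_{ee'}(X-e')\\
&+\sum_{e'}\lambda_{e'}\big[(1-K_{ee'})(\rho_{e'}-1)-K_{ee'}\rho_{e'}(\sigma_{ee'}-1)\big].
\end{align*}
Insert this into \eqref{eq:derivative}. The first term gives $\mathcal B(h,\ln h)$. In the second, rename $X-e'$ as $X$, which turns its contribution into
\[
\E_\pi\Big[h\sum_{e,e'}\lambda_e\lambda_{e'}K_{ee'}\rho_{e'}(\rho_e\sigma_{ee'}-1)\ln\sigma_{ee'}\Big].
\]
Now use $(\rho\sigma-1)\ln\sigma-(\rho-1)(\sigma-1)=\rho\Psi(\sigma,1)+\Psi(1,\sigma)$. With $y_e=\lambda_e(\rho_e-1)$, we obtain the identity
\begin{align}\label{eq:identity}
-\frac d{dt}\mathcal D_\pi(h)={}&\mathcal B(h,\ln h)+\E_\pi\Big[h\sum_{e,e'}(1-K_{ee'})y_ey_{e'}\Big]\nonumber\\
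&+\E_\pi\Big[h\sum_{e,e'}\lambda_e\lambda_{e'}K_{ee'}\rho_{e'}\big(\rho_e\Psi(\sigma_{ee'},1)+\Psi(1,\sigma_{ee'})\big)\Big].
\end{align}
The last line is nonnegative.

It remains to bound the quadratic form. Let $e=(i,\ell)$ and $e'=(j,\ell')$. The entries $1-K_{ee'}$ with $\ell=\ell'$ form positive semidefinite blocks, by Lemma \ref{lem:psd}(i). For $\ell\ne\ell'$, the entry is $1$ if $i=j$ and $0$ otherwise. Therefore,
\begin{equation}\label{eq:samesite}
\sum_{e,e'}(1-K_{ee'})y_ey_{e'}\ge-2\sum_i\sum_{\ell,\ell'}\lambda_{(i,\ell)}\lambda_{(i,\ell')}\big(\rho_{(i,\ell)}-1\big)^+\big(1-\rho_{(i,\ell')}\big)^+ .
\end{equation}
Let $\phi(\rho)=(\rho-1)\ln\rho$. We claim that
\[
(\rho-1)(1-\rho')\le\phi(\rho)+\phi(\rho')\qquad\text{for }\rho>1>\rho'>0 .
\]
Put $a=\ln\rho$ and $s=1-\rho'$. If $a\ge s$, the left side is at most $\phi(\rho)$. Otherwise, $a<s<1$, and the left side exceeds $\phi(\rho)$ by $(e^a-1)(s-a)\le2a(s-a)\le s^2\le\phi(\rho')$. This proves the claim.

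By the claim and the hypothesis, the right side of \eqref{eq:samesite} is at least $-\frac12\sum_e\lambda_e\phi(\rho_e)$. Since $\E_\pi[h\sum_e\lambda_e\phi(\rho_e)]=\mathcal B(h,\ln h)$, identity \eqref{eq:identity} yields
\[
-\frac d{dt}\mathcal D_\pi(h_t)\ge\frac12\mathcal B(h_t,\ln h_t)=-\frac12\frac d{dt}\Ent_\pi(h_t).
\]
The function $h_t$ converges to a positive constant, so integrating over $t\in[0,\infty)$ completes the proof.
\end{proof}

To remove the assumption on the rates, we reveal most of the occupied caches. Theorem \ref{thm:gap} limits the entropy that is lost in doing so.

\begin{theorem}\label{thm:entropy}
Suppose that all valuations are gross substitutes and the instance has free disposal. Let $\Gamma=(4\Delta\kappa)^\kappa$, where $\kappa=e^{\beta u}$. For every $\beta>0$ and every $h>0$,
\begin{equation}\label{eq:mlsi}
\Ent_\pi(h)\le\Gamma n\,\mathcal E(h,\ln h).
\end{equation}
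Moreover, $t_{\rm mix}(\epsilon)=O\big(\Gamma n\ln\frac{\Gamma n}{\epsilon}\big)$, with an absolute implied constant.
\end{theorem}
\begin{proof}
The argument has three steps.

{\bf I) Revealing occupied caches:} Fix $\theta\in(0,1]$. Draw $X\sim\pi$, and form $Y\subseteq X$ by keeping each pair independently with probability $1-\theta$. Given $Y$, the law of $X$ is
\[
\pi^Y(X)\propto\pi(X)\theta^{|X\setminus Y|},\qquad X\supseteq Y.
\]
This is the Gibbs distribution of another instance with free disposal. In it, the agents appearing in $Y$ are frozen, and the cost of storing any resource is raised by $\beta^{-1}\ln(1/\theta)$.

Let $H(\theta)=\E\,\Ent_{\pi^Y}(h)$, so that $H(1)=\Ent_\pi(h)$. Put $A_h(Y)=\sum_{X\supseteq Y}\pi(X)h(X)\theta^{|X\setminus Y|}$, and let $q^Y\propto h\pi^Y$. Then
\begin{align*}
H(\theta)&=\sum_Y(1-\theta)^{|Y|}A_h(Y)\,\KL(q^Y\|\pi^Y)\\
&=\E_\pi[h\ln h]-\sum_Y(1-\theta)^{|Y|}A_h(Y)\ln\frac{A_h(Y)}{A_1(Y)} .
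\end{align*}
Differentiate the second expression using $\partial_\theta A_h(Y)=\sum_eA_h(Y+e)$, where $e$ ranges over the pairs addable to $Y$. Reindexing the terms that come from $(1-\theta)^{|Y|}$ gives
\begin{align*}
H'(\theta)&=\sum_Y(1-\theta)^{|Y|}\sum_e\Psi\Big(A_h(Y+e),\frac{A_h(Y)}{A_1(Y)}A_1(Y+e)\Big)\\
&=\frac1\theta\sum_Y(1-\theta)^{|Y|}A_h(Y)\sum_e\Psi\big(q^Y(e\in X),\pi^Y(e\in X)\big).
\end{align*}
The last inner sum is at most the sum of the relative entropies of the one-agent marginals, since it omits only the terms for empty caches. By Lemma \ref{lem:ei} in the appendix, it is at most $\kappa\,\KL(q^Y\|\pi^Y)$. Thus, $H'(\theta)\le\kappa H(\theta)/\theta$, and
\begin{equation}\label{eq:conserve}
\Ent_\pi(h)\le\theta^{-\kappa}H(\theta).
\end{equation}

{\bf II) Comparing Dirichlet forms:} Take $\theta=1/(4\Delta\kappa)$. Every $\pi^Y$ then satisfies the hypothesis of Lemma \ref{lem:small}, so
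\[
H(\theta)\le2\,\E\sum_{e\in X\setminus Y}\Psi\big(h(X),h(X-e)\big)=2\theta\,\mathcal D_\pi(h)\le2\theta\,\mathcal B(h,\ln h).
\]
Write $\pi_i(o)=\pi(o\mid x_{-i})$ and $h_o=h(o,x_{-i})$. Then
\[
n\,\mathcal E(h,\ln h)=\sum_i\E_\pi\sum_{o<o'}\pi_i(o)\pi_i(o')(h_{o'}-h_o)\ln\frac{h_{o'}}{h_o}.
\]
All terms are nonnegative, and $\pi_i(0)\ge1/(1+\Delta\kappa)\ge2\theta$ for every agent that is not frozen. Keeping only the terms with $o=0$ gives $n\,\mathcal E(h,\ln h)\ge2\theta\,\mathcal B(h,\ln h)$. Together with \eqref{eq:conserve}, this proves \eqref{eq:mlsi}.

{\bf III) Passing to discrete time:} Let $\widetilde P_t=e^{-t(I-P)}$. By \eqref{eq:mlsi}, relative entropy to $\pi$ contracts under $\widetilde P_t$ by the factor $e^{-t/(\Gamma n)}$. By Lemma \ref{lem:warm}(i), after $\lceil n\ln(3n/\epsilon)\rceil$ steps the chain is within $\epsilon/3$ of a distribution $\mu$ with $\KL(\mu\|\pi)\le2n\beta u$. Pinsker's inequality gives
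\[
\|\mu\widetilde P_m-\pi\|_{TV}\le\sqrt{n\beta u}\;e^{-m/(2\Gamma n)} .
\]
A Poisson variable with integer mean $m\ge1$ equals $m$ with probability at least $1/(3\sqrt m)$. Hence, $\mu P^m\le3\sqrt m\,\mu\widetilde P_m$ pointwise. The part of $\mu P^m$ that exceeds $3\sqrt m\,\pi$ therefore has mass at most $3\sqrt{mn\beta u}\,e^{-m/(2\Gamma n)}$. As $\beta u\le\Gamma$, this is at most $\epsilon/3$ for some $m=O(\Gamma n\ln(\Gamma n/\epsilon))$. By Lemma \ref{lem:warm}(ii), the remaining part contributes less than $\epsilon/3$ after a further $O(n\kappa\ln(m/\epsilon))$ steps.
\end{proof}

\begin{remark}
Under the assumptions of Theorem \ref{thm:entropy}, near-optimality takes a number of revisions per agent that does not depend on $n$. Give the agents independent unit-rate Poisson clocks, start from $X=\emptyset$, and take $\beta=\ln(\Delta+1)/(\epsilon u)$. The initial relative entropy is at most $n\ln(1+\Delta\kappa)\le n(1+1/\epsilon)\ln(\Delta+1)$. By \eqref{eq:mlsi}, it is at most $n\ln(\Delta+1)$ after time $\Gamma\ln(1+1/\epsilon)$. Every distribution $q$ satisfies $\beta(\E_q\Phi-\Phi^*)\le\KL(q\|\pi)+n\ln(\Delta+1)$. From that time on, the expected cost is thus at most $\Phi^*+2\epsilon nu$.
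\end{remark}

\section{Failure of Auctions and Glauber Dynamics beyond Gross Substitutes}

We now show that one violation of \eqref{eq:triple} is enough to defeat both procedures. At suitable prices, such a violation turns a resource into a switch with two states.

\begin{lemma}\label{lem:switch}
Let $v$ be a valuation that is not gross substitutes. There are a set $S$, distinct elements $\ra,\rb,\rc\notin S$, a number $\delta>0$, and prices $p_\ra,p_\rb,p_\rc\ge\delta$ with the following property. For $T\subseteq\{\ra,\rb,\rc\}$, let
\[
U(T)=v(S\cup T)-v(S)-\sum_{i\in T}p_i,\qquad L(T)=\max_{T'}U(T')-U(T).
\]
Then $L$ vanishes on $\{\ra,\rb\}$ and $\{\rc\}$, and $L\ge\delta$ on all other sets.
\end{lemma}
\begin{proof}
By \eqref{eq:triple}, we can choose $S,\ra,\rb,\rc$ so that $3\delta:=\min\{M_{\ra\rc},M_{\rb\rc}\}-M_{\ra\rb}>0$, with all terms evaluated at $S$. Define the prices by $U(\ra)=U(\rb)=M_{\ra\rb}+\delta$ and $U(\rc)=M_{\ra\rb}+2\delta$. By monotonicity, $v(S+i)-v(S)\ge M_{ij}$ for all $j\neq i$ outside $S$. Each of the three marginal values is therefore at least $M_{\ra\rb}+3\delta$, and each price is at least $\delta$.

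We have $U(\ra\rb)=U(\ra)+U(\rb)-M_{\ra\rb}=U(\rc)$. Similarly, $U(\ra\rc)$ and $U(\rb\rc)$ are at most $U(\rc)-2\delta$, as is $U(\emptyset)=0$. Finally, submodularity gives $U(\ra\rb\rc)\le U(\ra\rc)+U(\rb\rc)-U(\rc)\le U(\rc)-4\delta$.
\end{proof}

\begin{theorem}\label{thm:converse}
Let $v$ be a monotone submodular valuation that is not gross substitutes. There are $\alpha,\beta_0>0$, depending only on $v$, such that the following hold for instances built from $\{v\}$ with free disposal and $\Delta=2$.
\begin{itemize}
\item[(i)] Some instance has no Walrasian equilibrium.
\item[(ii)] For infinitely many $n$, some instance has $t_{\rm mix}(1/4)\ge e^{\alpha n}$ for all $\beta\ge\beta_0$. It also has an initial allocation from which $\E\,\Phi(Z_t)\ge\Phi^*+\alpha n$ for all $\beta>0$ and all $t\le e^{\alpha n}$.
\item[(iii)] It is NP-hard to find an allocation of cost at most $\Phi^*+\alpha n$. Unless $\mathrm{NP}=\mathrm{RP}$, for any fixed $\beta\ge\beta_0$ no polynomial-time algorithm samples from $\pi$ within total variation distance $1/4$.
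\end{itemize}
\end{theorem}
\begin{proof}
We use the data of Lemma \ref{lem:switch}. Each resource has a copy of $v$ restricted to $S\cup\{\ra,\rb,\rc\}$, and its own frozen agents play the elements of $S$. Three more agents play the roles $\ra,\rb,\rc$. Let $T_\ell$ be the set of roles whose agents store resource $\ell$.

{\bf I) The basic instance:} Take a cubic graph on $m$ vertices whose edges are properly colored with $\ra,\rb,\rc$. The vertices are resources and the edges are agents, so $n=(|S|+3/2)m$. An edge may stay empty or store one of its endpoints, all at zero cost. Its role at both endpoints is its color. Let $p_i$ be the price of the color of edge $i$, and put $\Phi_0=-\frac m2\big(v(S+\ra+\rb)+v(S+\rc)\big)$. Since every edge has two endpoints,
\begin{equation}\label{eq:excess}
\Phi(x)-\Phi_0=F(x):=\sum_\ell L(T_\ell)+\sum_{i\text{ empty}}p_i\ge0 .
\end{equation}
Suppose that both endpoints of an edge hold the same set of roles. The edge cannot store both of them, so it is empty. Consequently, $F(x)=0$ is possible only if the graph is bipartite.

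{\bf II) No equilibrium:} Use the graph $K_4$, and suppose that $x$ belongs to a Walrasian equilibrium. The utility of each resource is at least the average of its utilities for $S+\ra+\rb$ and $S+\rc$. The utility of the empty action $0$ is nonnegative. Add these inequalities. The equilibrium price of each agent appears with total weight one on each side and cancels. We get $\Phi(x)\le\Phi_0$, so $F(x)=0$. This is impossible on $K_4$, which proves (i).

{\bf III) A trap:} For infinitely many $m\ge8$, there is a cubic bipartite graph whose second adjacency eigenvalue is at most $2\sqrt2$ \cite{mss}. In such a graph, every set $W$ of at most $m/2$ vertices has at least $\frac{3-2\sqrt2}{2}|W|\ge|W|/12$ boundary edges. By K\H{o}nig's theorem, its edges can be properly colored with three colors.

In the basic instance on this graph, let $x^+$ give $\{\ra,\rb\}$ to the left vertices and $\{\rc\}$ to the right vertices. Let $x^-$ do the opposite. Now charge a placement cost $\gamma=\delta/144$ whenever a $\rc$-edge stores its left endpoint, and let $C(x)$ count the edges that pay it. Then $x^+$ is optimal, and
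\[
\Phi(x)-\Phi^*=F(x)+\gamma C(x),\qquad \Phi(x^-)-\Phi^*=\gamma m/2 .
\]

Let $W(x)$ be the set of vertices that hold the same roles in $x$ as in $x^+$. Consider an edge from $W(x)$ to a vertex $\ell\notin W(x)$. Either $L(T_\ell)\ge\delta$, or $\ell$ holds the same roles as in $x^-$. In the second case, the two endpoints hold the same roles, so the edge is empty. Each vertex meets three edges, so \eqref{eq:excess} gives $F(x)\ge\delta|W(x)|/36$ when $|W(x)|\le m/2$. Hence,
\[
\Phi(x)\ge\Phi(x^-)+\gamma m/2\qquad\text{on}\quad\mathcal R=\{x:m/4\le|W(x)|\le m/2\}.
\]
Start the chain at $x^-$, and let $\beta\ge8/\gamma$. Stationarity of $\pi$ implies that, for every $t$,
\[
\Pr(Z_t\in\mathcal R)\le\frac{\pi(\mathcal R)}{\pi(x^-)}\le3^{3m/2}e^{-4m}\le e^{-2m}.
\]
Initially $W=\emptyset$, and one step changes $|W|$ by at most two. With probability at least $1-e^{-m}$, we therefore have $|W(Z_t)|<m/4$ for all $t\le e^m$.

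If $|W(x)|<m/4$, at least $m/4$ left vertices lie outside $W(x)$. Each of them contributes at least $\gamma$ to $F+\gamma C$, so $\Phi(x)\ge\Phi^*+\gamma m/4$. The stationary probability of all such allocations is at most $3^{3m/2}e^{-2m}\le e^{-m/3}$. This proves both claims of (ii) for $\beta\ge8/\gamma$.

If $\beta<8/\gamma$, each update of a $\rc$-edge selects its left endpoint with probability at least $\eta=\frac13e^{-8(u+\gamma)/\gamma}$. The edge also stores that endpoint initially. Thus, $\E\,C(Z_t)\ge\eta m/2$ for all $t$, which completes (ii).

{\bf IV) Hardness:} Given a cubic graph, create two resources $\ell_z$ and $\ell'_z$ for each vertex $z$. One agent plays $\rb$ for $\ell_z$ and $\rc$ for $\ell'_z$. A private agent plays $\rc$ for $\ell_z$. Each edge of the graph is also an agent, and the three edges at $z$ fill the three remaining roles. An agent may stay empty for free, or store a resource for which it has a role, at the price of that role. A private agent pays an additional $\delta$ to store its resource.

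Up to a constant, $\Phi$ is a sum of contributions of the vertices. Vertex $z$ contributes $L(T_{\ell_z})+L(T_{\ell'_z})$, plus $\delta$ if its private agent is in use. This is zero if both resources hold $\{\ra,\rb\}$, which takes all three edges at $z$. It equals $\delta$ if both hold $\{\rc\}$, which takes no edge. In every other case it is at least $\delta$, because $T_{\ell_z}=\{\ra,\rb\}$ rules out $T_{\ell'_z}=\{\rc\}$.

The vertices with positive contribution therefore form a vertex cover. Conversely, a vertex cover of size $s$ gives an allocation with total contribution $\delta s$. Minimum vertex cover is APX-hard on cubic graphs \cite{ak}, where every cover contains at least half of the vertices. This proves the first claim of (iii). By \eqref{eq:tail}, a sample within distance $1/4$ of $\pi$ has cost at most $\Phi^*+3n/\beta$ with probability at least $1/2$. The second claim follows once $\beta_0\ge3/\alpha$.
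\end{proof}

\begin{remark}
The trap occurs for data placement on a line. The valuation $v(T)=\mathbf 1[T\cap\{\ra,\rc\}\ne\emptyset]+\mathbf 1[T\cap\{\rb,\rc\}\ne\emptyset]$ violates \eqref{eq:triple} at $S=\emptyset$. Place the edge agents of step III at consecutive even integers, in the color order $\ra,\rc,\rb$, with frozen empty agents at the odd integers between them. For each resource, put one unit of demand midway between its $\ra$-agent and its $\rc$-agent, and another midway between its $\rc$-agent and its $\rb$-agent. Let the origin cost of each demand exceed its distance to those two agents by one. Then \eqref{eq:savings} equals $v$ on the three allowed caches, and $u=2$.
\end{remark}

Combining the three theorems gives the characterization.

\begin{corollary}
Let $\mathcal V$ be a family of monotone submodular valuations with singleton values at most $u$. For the instances built from $\mathcal V$, the following are equivalent.
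\begin{enumerate}
\item Every member of $\mathcal V$ is gross substitutes.
\item Every instance has a Walrasian equilibrium.
\item For every fixed $\beta$, $t_{\rm mix}(1/4)$ is bounded by a polynomial in $n$.
\item For all fixed $\beta$ and $\Delta$, the instances with free disposal have $t_{\rm mix}(1/4)=O(n\ln n)$.
\item For all fixed $\epsilon$ and $\Delta$, there are $\beta$ and a polynomial $t(n)$ such that, from every initial allocation, $\Phi(Z_{t(n)})\le\Phi^*+\epsilon nu$ with probability $1-o(1)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first statement implies the second by \cite{kc,murota}, and the others by Theorems \ref{thm:gap} and \ref{thm:entropy}. If the first fails, Theorem \ref{thm:converse} contradicts each of the others. For the last one, note that $\Phi-\Phi^*=O(n)$ on the instances of step III. An expected excess of $\alpha n$ thus forces an excess of at least $\alpha n/2$ with probability bounded away from zero.
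\end{proof}

\section{Conclusions}

For families of monotone submodular valuations with bounded singleton values, one condition decides whether auctions always clear and whether Glauber dynamics mix rapidly at every noise level. In data placement, that condition holds for all demands precisely when each resource sees a hierarchical network. Two quantitative questions remain. Without free disposal, our mixing bound is quadratic in $n$, and we do not know whether $O(n\ln n)$ holds. With free disposal, the constant $\Gamma$ is doubly exponential in $\beta u$, although the relaxation time is only singly exponential.

\section*{Appendix I}

The arguments in this appendix are known, and we include them for completeness. For the first, see for example \cite{wang}. The second is from \cite{ajkpv}.

\begin{lemma}\label{lem:warm}
(i) From any initial allocation, after $\lceil n\ln(3n/\epsilon)\rceil$ steps the law of the chain is within total variation distance $\epsilon/3$ of a distribution $\mu\le\kappa^{2n}\pi$.

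(ii) Suppose that $t_{\rm rel}\le n\kappa$. If a measure $0\le\mu\le R\pi$ has mass $s\le1$, then $\|\mu P^t-s\pi\|_1\le\sqrt R\,e^{-t/(n\kappa)}$.
\end{lemma}
\begin{proof}
By the time in (i), every agent has been selected with probability at least $1-\epsilon/3$. Condition on any such sequence of selections. An update of agent $i$ chooses action $o$ with probability at most $\kappa\nu_i(o)$, where $\nu_i(o)\propto e^{-\beta f_i^o}$. Applying this to the last update of each agent bounds the probability of ending at $x$ by $\kappa^n\nu(x)$. Since $0\le\sum_\ell v_\ell(X^\ell)\le nu$, we also have $\nu\le\kappa^n\pi$. This proves (i).

For (ii), the density $\mu/\pi$ has variance at most $R$. As $P$ is positive semidefinite, each step contracts its standard deviation by the factor $1-1/(n\kappa)$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:ei}
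Suppose that all valuations are gross substitutes. Let $q$ be a distribution with the same support as $\pi$, and let $\bar q_i$ and $\bar\pi_i$ be the marginal laws of $x_i$. Then $\sum_i\KL(\bar q_i\|\bar\pi_i)\le\kappa\,\KL(q\|\pi)$.
\end{lemma}
\begin{proof}
For positive $z=(z_{io})$, let $G(z)=\ln\E_\pi\prod_iz_{ix_i}^{1/\kappa}$. Reweighting $\pi$ by this product gives a distribution $\pi_z$ that differs from $\pi$ only in its placement costs. These can be kept nonnegative by adding a constant for each agent, so \eqref{eq:gap} applies to $\pi_z$. For any functions $\varphi_i$ of $x_i$, it gives $\Var_{\pi_z}(\sum_i\varphi_i)\le\kappa\sum_i\E_{\pi_z}\varphi_i^2$. The second derivative of $G$ in the direction $(z_{io}\varphi_i(o))$ is
\[
\kappa^{-2}\Var_{\pi_z}\Big(\sum_i\varphi_i\Big)-\kappa^{-1}\sum_i\E_{\pi_z}\varphi_i^2\le0 .
\]
Thus, $G$ is concave, and its tangent at $z=\mathbf 1$ gives $G(z)\le\kappa^{-1}\sum_{i,o}\bar\pi_i(o)(z_{io}-1)$. This bound vanishes at $z_{io}=\bar q_i(o)/\bar\pi_i(o)$. For that choice of $z$,
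\[
0\le\KL(q\|\pi_z)=\KL(q\|\pi)-\kappa^{-1}\sum_i\KL(\bar q_i\|\bar\pi_i)+G(z),
\]
and the claim follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{etesami} S.~R. Etesami, ``Distributed computation for the non-metric data placement problem using Glauber dynamics and auctions,'' arXiv:2210.07461, 2022.
\bibitem{baev} I.~Baev, R.~Rajaraman, and C.~Swamy, ``Approximation algorithms for data placement problems,'' \emph{SIAM J. Comput.}, vol.~38, 2008.
\bibitem{swamy} C.~Swamy, ``Improved approximation algorithms for matroid and knapsack median problems and applications,'' \emph{ACM Trans. Algorithms}, vol.~12, 2016.
\bibitem{etesami26} S.~R. Etesami, ``An improved $(1+2e)$-approximation algorithm for metric data placement,'' arXiv:2611.13224, 2026.
\bibitem{kpr} M.~R. Korupolu, C.~G. Plaxton, and R.~Rajaraman, ``Placement algorithms for hierarchical cooperative caching,'' \emph{J. Algorithms}, vol.~38, 2001.
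\bibitem{kc} A.~S. Kelso and V.~P. Crawford, ``Job matching, coalition formation, and gross substitutes,'' \emph{Econometrica}, vol.~50, 1982.
\bibitem{gs} F.~Gul and E.~Stacchetti, ``Walrasian equilibrium with gross substitutes,'' \emph{J. Econom. Theory}, vol.~87, 1999.
\bibitem{rk} P.~Rebeschini and A.~Karbasi, ``Fast mixing for discrete point processes,'' arXiv:1506.02194, 2015.
\bibitem{sh} G.~H. Sasaki and B.~Hajek, ``The time complexity of maximum matching by simulated annealing,'' \emph{J. ACM}, vol.~35, 1988.
\bibitem{js} M.~Jerrum and A.~Sinclair, ``Approximating the permanent,'' \emph{SIAM J. Comput.}, vol.~18, 1989.
\bibitem{kleer} P.~Kleer, ``Sampling from the Gibbs distribution in congestion games,'' arXiv:2105.12982, 2021.
\bibitem{openai} OpenAI, ``Approximate counting of common bases of two matroids,'' preprint, github.com/openai/math, 2026.
\bibitem{cl} X.~Chen and K.~Liu, ``An FPRAS for counting common bases of two matroids,'' arXiv:2610.06724, 2026.
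\bibitem{bcdp} A.-S. Boudou, P.~Caputo, P.~Dai~Pra, and G.~Posta, ``Spectral gap estimates for interacting particle systems via a Bochner-type identity,'' \emph{J. Funct. Anal.}, vol.~232, 2006.
\bibitem{my} T.~Miao and Y.~Yin, ``Sampling matchings in near-linear time,'' arXiv:2609.21936, 2026.
\bibitem{wu} L.~Wu, ``A new modified logarithmic Sobolev inequality for Poisson point processes and several applications,'' \emph{Probab. Theory Related Fields}, vol.~118, 2000.
\bibitem{cdp} P.~Caputo, P.~Dai~Pra, and G.~Posta, ``Convex entropy decay via the Bochner--Bakry--Emery approach,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~45, 2009.
\bibitem{ajkpv} N.~Anari, V.~Jain, F.~Koehler, H.~T. Pham, and T.-D. Vuong, ``Entropic independence: Optimal mixing of down-up random walks,'' in \emph{Proc. STOC}, 2022.
\bibitem{cfyz} X.~Chen, W.~Feng, Y.~Yin, and X.~Zhang, ``Rapid mixing of Glauber dynamics via spectral independence for all degrees,'' in \emph{Proc. FOCS}, 2021.
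\bibitem{ce} Y.~Chen and R.~Eldan, ``Localization schemes: A framework for proving mixing bounds for Markov chains,'' in \emph{Proc. FOCS}, 2022.
\bibitem{rgp} H.~Reijnierse, A.~van Gellekom, and J.~A.~M. Potters, ``Verifying gross substitutability,'' \emph{Econom. Theory}, vol.~20, 2002.
\bibitem{murota} K.~Murota, \emph{Discrete Convex Analysis}. SIAM, 2003.
\bibitem{bh} P.~Br\"and\'en and J.~Huh, ``Lorentzian polynomials,'' \emph{Ann. of Math.}, vol.~192, 2020.
\bibitem{mss} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava, ``Interlacing families I: Bipartite Ramanujan graphs of all degrees,'' \emph{Ann. of Math.}, vol.~182, 2015.
\bibitem{ak} P.~Alimonti and V.~Kann, ``Some APX-completeness results for cubic graphs,'' \emph{Theoret. Comput. Sci.}, vol.~237, 2000.
\bibitem{wang} S.~Wang, ``Optimal mixing of Glauber dynamics for the Sherrington--Kirkpatrick model at $\beta<1/2$,'' arXiv:2608.22159, 2026.
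\end{thebibliography}
\end{document}
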